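# The cost of omitting the second projection in projection and contraction methods for monotone variational inequalities with non-Lipschitz operators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The correction step of a projection and contraction method can be explicit, a projection onto a half-space, or a second projection onto the feasible set. We compare these three corrections on the same monotone variational inequality, under a common Armijo rule. For the iterations without inertia or anchoring, counted from the worst starting point, we determine up to constants the largest possible gap for every concave modulus of continuity. For Lipschitz operators, the time any correction needs to halve the distance to the solution set is at most a constant times the time another needs to quarter it. For $\nu$-Hölder operators, passing to the next cheaper correction can raise the count from $O(\log(1/\varepsilon))$ to order $\varepsilon^{-2(1-\nu)/\nu}$. We also treat the six inertial algorithms of Tan, Li and Cho, with a multiple of the identity as viscosity mapping. Each can converge arbitrarily slowly on a convex problem in dimension at most three, on which a variant with the next stronger correction has error $O(1/n)$ for the anchoring weights $1/(n+1)$.

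**KEYWORDS** Variational inequality problem; projection and contraction method; subgradient extragradient method; uniformly continuous mapping; lower bound

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47H05; 47J20; 47J25; 65K15; 90C33

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $M:\mathcal H\to\mathcal H$ is an operator. We study the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge 0\quad\forall\,x\in C, \tag{VIP}$$

and write $S$ for its solution set.

The extragradient method of Korpelevich [1] projects onto $C$ once to predict and once to correct. Much later work aims to avoid the second projection. Censor et al. [2] replaced it by a projection onto a half-space. The projection and contraction method [3, 4] and Tseng's method [5] use an explicit formula. Dong et al. [6] combined the half-space with the step length of the projection and contraction method, and strongly convergent versions followed in [7, 8].

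Tan, Li and Cho [9] carried both cheaper corrections over to uniformly continuous, sequentially weakly continuous pseudomonotone operators. Their Algorithms 3.1–3.3 use the half-space. Their Algorithms 3.4–3.6 are the same schemes with the explicit formula, and the two families have identical convergence theorems. Yet the estimate for the half-space in [9, Lemma 3.3] gains an extra term, the squared distance between the two corrected points. Moreover, in [9, Table 1] the Mann-type half-space scheme stops after 595 and 417 iterations on two problems where its explicit counterpart reaches the limit of 1000. This suggests a question. How much can be gained, on a given problem, by changing the correction?

The closest earlier comparison is due to Cai et al. [10]. They proved the same ergodic rate for the explicit and the two-projection corrections when $M$ is monotone and Lipschitz. Further bounds over whole classes of problems appear in [11] for Lipschitz operators and in [12, 13] for Hölder operators. Such bounds do not relate the speeds of two methods on one problem. For an individual problem, error bounds give linear convergence [14], and conditions of this kind are necessary for linear convergence of broad classes of iterations [15]. To our knowledge, neither a comparison valid at all speeds nor a separation between the three corrections has been published.

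Let $\omega$ be a concave modulus of continuity of $M$ with $\omega(t)\ge t$. Our results are as follows.

(i) Let $M$ be monotone, and consider the iterations without inertia or anchoring. Suppose that one correction brings every point within $4r$ of $S$ to within $r$ in $N$ steps. Then every other correction brings these points to within $2r$ in
$$\frac{r}{\omega^{-1}(r/N)}+\left(\frac{r}{\omega^{-1}(r/\sqrt N)}\right)^{2}$$
steps, up to constants in front and inside $\omega^{-1}$ (Theorem 3.1). For Lipschitz operators this is $O(N)$.

(ii) Both terms are attained, up to constants, for every $\omega$ and $N$ and every $r\le1/4$. The gap occurs between the half-space and explicit corrections in $\mathbb R^3$, and between the two-projection and half-space corrections in $\mathbb R^4$ (Theorem 3.2). The slow starting point depends on $r$.

(iii) Statements (i) and (ii) hold for a whole class of step lengths. They therefore also compare the Armijo versions of the methods in [1, 2, 5].

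(iv) With the viscosity mapping $f(x)=\kappa x$, each of the six algorithms of [9] can be arbitrarily slow along a single orbit, on a problem where a variant with the next stronger correction is fast (Theorem 5.1).

Section 2 collects the tools. Section 3 proves (i)–(iii), and Section 4 gives a concrete example. Section 5 treats the inertial algorithms, and Section 6 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $D(x)=\operatorname{dist}(x,S)$. The operator $M$ is *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y$. We put $A=M+N_C$, so that $S=A^{-1}(0)$.

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. We say that $M$ *has modulus* $\omega$ if $\|Mx-My\|\le\omega(\|x-y\|)$ for all $x,y$. Every uniformly continuous operator on $\mathcal H$ has a modulus: add $t$ to the least concave majorant of its modulus of continuity.

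A modulus is an increasing bijection, and we denote its inverse by $\psi$. The quotients $t/\omega(t)$ and $\psi(t)/t$ are nondecreasing and at most $1$. For $r>0$ and $N\ge1$ define

$$\Phi_k(r,N)=\left(\frac{r}{\psi(rN^{-1/k})}\right)^{k},\qquad k=1,2 .$$

Then $\Phi_k(r,N)\ge N$, and $\Phi_k$ is nonincreasing in $r$.

**Lemma 2.1 ([16], [17, Théorème 3.1]):** *Let $M$ be monotone and continuous. Then $A$ is maximal monotone. If $p^*\in Ap$, there is a Lipschitz curve $X:[0,\infty)\to C$ with $X(0)=p$ such that $-X'(t)\in AX(t)$ and $\|X'(t)\|\le\|p^*\|$ for almost every $t$. The distance from $X(t)$ to each point of $S$ is nonincreasing.*

We call $X$ the *trajectory* from $p$. The next fact is also standard.

**Lemma 2.2:** *Let $u,g\in\mathcal H$ and $d(\gamma)=u-P_C(u-\gamma g)$ for $\gamma>0$. Then $\|d(\gamma)\|$ is nondecreasing and $\|d(\gamma)\|/\gamma$ is nonincreasing.*

**Proof:** Let $\gamma<\gamma'$, $d=d(\gamma)$ and $d'=d(\gamma')$. Since $d/\gamma-g\in N_C(u-d)$, monotonicity of $N_C$ gives $\langle d/\gamma-d'/\gamma',d'-d\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|d\|/\gamma-\|d'\|/\gamma')(\|d'\|-\|d\|)\ge0$. Both claims follow. ■

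## 3. Main results

Fix $\delta>0$ and $\zeta,\phi,\beta\in(0,1)$, and put

$$\Gamma=\{\delta,\delta\zeta,\delta\zeta^2,\dots\},\qquad \theta=\min\{\delta,\zeta\phi\},\qquad \Lambda=\frac{2\delta}{1-\phi}.$$

In this section, a *constant* depends only on $\delta,\zeta,\phi,\beta$. We use two assumptions.

(C1) The solution set $S$ is nonempty.

(C2) The operator $M$ is monotone and has modulus $\omega$.

### 3.1. The three corrections

---

**Algorithm 3.1** One iteration $u\mapsto z=Zu$.

**Step 1.** Take the largest $\gamma\in\Gamma$ for which $y=P_C(u-\gamma Mu)$ satisfies
$$\gamma\|Mu-My\|\le\phi\|u-y\|. \tag{1}$$
If $y=u$, which means that $u\in S$, return $z=u$ and put $\lambda=0$.

**Step 2.** Put
$$d=u-y,\qquad w=u-\gamma Mu-y,\qquad c=d-\gamma(Mu-My)=w+\gamma My,$$
and $T=\{x:\langle w,x-y\rangle\le0\}$. Take a step length $\rho=\rho(u)$ with
$$\|d-\rho c\|^2\le(1-\beta)\|d\|^2, \tag{2}$$
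and put $\lambda=\rho\gamma$.

**Step 3.** Return
$$z=\begin{cases}u-\rho c&\text{(type 1, explicit)},\\ P_T(u-\lambda My)&\text{(type 2, half-space)},\\ P_C(u-\lambda My)&\text{(type 3, two projections)}.\end{cases}$$

---

A *method* is a map $Z$ obtained by fixing a type and a rule for $\rho$ that satisfies (2). Note that $w\in N_C(y)$. Hence $C\subset T$ and $c/\gamma\in Ay$.

**Remark 3.1:** By (1), $\|c-d\|\le\phi\|d\|$. Condition (2) is equivalent to
$$2\rho\langle c,d\rangle-\rho^2\|c\|^2\ge\beta\|d\|^2. \tag{3}$$
Let $\alpha\in(0,2)$. The step length used in [9],
$$\rho=\alpha(1-\phi)\frac{\|d\|^2}{\|c\|^2}, \tag{4}$$
and the classical one, $\rho=\alpha\langle c,d\rangle/\|c\|^2$, both satisfy (3) with $\beta=\alpha(2-\alpha)(1-\phi)^2/(1+\phi)^2$. The choice $\rho=1$ satisfies (2) with $\beta=1-\phi^2$. For that choice, types 1, 2 and 3 are Tseng's method, the subgradient extragradient method and the extragradient method.

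The next lemma is the usual contraction estimate (compare [9, 10]), written for an arbitrary point of the graph of $A$. It does not use continuity.

**Lemma 3.1:** *Let $M$ be monotone, and suppose that Step 1 terminates at $u\notin S$. Then $\beta/4\le\rho\le2/(1-\phi)$ and*
$$\|z-y\|\le\sqrt{1-\beta}\,\|d\|. \tag{5}$$
*Moreover, whenever $p^*\in Ap$,*
$$\|z-p\|^2\le\|u-p\|^2-\beta\|d\|^2-2\lambda\langle p^*,y-p\rangle. \tag{6}$$

**Proof:** Since $0<\langle c,d\rangle\le2\|d\|^2$, (3) gives $\rho\ge\beta/4$. By (2), $\rho\|c\|\le2\|d\|$. Together with $\|c\|\ge(1-\phi)\|d\|$, this gives the upper bound.

For type 1 we have $z-y=d-\rho c$. For the other types, let $Q$ be $T$ or $C$, respectively. Then $y=P_Q(y+\rho w)$, so
$$\|z-y\|\le\|u-\lambda My-y-\rho w\|=\|d-\rho c\|.$$
This proves (5).

For every type we have
$$\langle u-z,z-p\rangle\ge\rho\langle c,z-y\rangle+\lambda\langle My,y-p\rangle .$$
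For type 1 this follows from $u-z=\rho c$ and $\langle w,y-p\rangle\ge0$. For the other types it follows from $\langle u-\lambda My-z,z-p\rangle\ge0$ and $\langle w,z-y\rangle\le0$. Furthermore,
$$\langle My,y-p\rangle\ge\langle Mp,y-p\rangle\ge\langle p^*,y-p\rangle .$$
Writing $z-y=d-(u-z)$, we obtain
$$\begin{aligned}\|u-p\|^2-\|z-p\|^2&=\|u-z\|^2+2\langle u-z,z-p\rangle\\&\ge\|u-z-\rho c\|^2+2\rho\langle c,d\rangle-\rho^2\|c\|^2+2\lambda\langle p^*,y-p\rangle .\end{aligned}$$
Now (3) gives (6). ■

In particular, $\lambda\le\Lambda$. Under (C1), taking $p\in S$ and $p^*=0$ gives
$$D(z)^2\le D(u)^2-\beta\|d\|^2. \tag{7}$$

**Lemma 3.2:** *Under (C2), Step 1 terminates. If $u\notin S$, then*
$$\gamma\ge\frac{\theta\|d\|}{\omega(\|d\|)}\qquad\text{and}\qquad\frac{\|c\|}{\gamma}\le\frac2\theta\,\omega(\|d\|).$$

**Proof:** If $u\in S$, the first trial is accepted. If $u\notin C$, the left side of (1) tends to $0$ with $\gamma$, and the right side is at least $\phi\operatorname{dist}(u,C)$. If $u\in C\setminus S$, then $\|Mu-My\|\to0$ as $\gamma\to0$, while $\|u-y\|/\gamma$ stays away from $0$ by Lemma 2.2. So Step 1 terminates.

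The first inequality is clear if $\gamma=\delta$. Otherwise the trial $\gamma/\zeta$ was rejected, so its residual $d'$ satisfies $(\gamma/\zeta)\,\omega(\|d'\|)>\phi\|d'\|$. Since $\|d'\|\ge\|d\|$ by Lemma 2.2, the first inequality follows. The second follows from the first and $\|c\|\le2\|d\|$. ■

### 3.2. The comparison theorem

For a method $Z$, define
$$N_Z(R,\varepsilon)=\inf\{n\ge0:\ D(Z^nu)\le\varepsilon\ \text{ for all } u \text{ with } D(u)\le R\}.$$
By (7), the accuracy $\varepsilon$ is kept once it has been reached.

We compare two methods by comparing each with a trajectory. For the proximal point iteration, estimates of this kind go back to Kobayashi [18]; see also [19].

**Lemma 3.3:** *Assume (C2), and let $X$ be a trajectory with $\|X'\|\le s$ almost everywhere. Let $u_{n+1}=Zu_n$, let $\lambda_n$ be the value of $\lambda$ at $u_n$, and put $t_n=\sum_{i<n}\lambda_i$. Then*
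$$\|u_n-X(t_n)\|\le\|u_0-X(0)\|+s\sqrt{\Lambda t_n/\beta}.$$

**Proof:** Consider a step $u=u_n$, $z=u_{n+1}$ with $\lambda>0$. Let $p_0=X(t_n)$ and $p_1=X(t_{n+1})$, and let $\bar p$ be the mean of $X$ on $[t_n,t_{n+1}]$. Apply (6) with $p=X(t)$ and $p^*=-X'(t)$, and average over this interval. Since $\|z-p\|^2-\|u-p\|^2$ is affine in $p$, we get
$$\|z-\bar p\|^2-\|u-\bar p\|^2+\|y-p_1\|^2-\|y-p_0\|^2\le-\beta\|d\|^2 .$$
Expanding the squares shows that the left side equals
$$\|z-p_1\|^2-\|u-p_0\|^2-2\langle z-y,\bar p-p_1\rangle-2\langle d,p_0-\bar p\rangle .$$
Both $p_0$ and $p_1$ lie within $\lambda s/2$ of $\bar p$. Hence, by (5),
$$\|z-p_1\|^2-\|u-p_0\|^2\le-\beta\|d\|^2+2\lambda s\|d\|\le\frac{\lambda^2s^2}{\beta}\le\frac{\Lambda s^2}{\beta}\lambda .$$
Steps with $\lambda=0$ change nothing. Summation completes the proof. ■

**Theorem 3.1:** *There is a constant $K\ge1$ with the following property. Assume (C1) and (C2). Let $Z$ and $Z'$ be any two methods, let $r>0$, and let $N$ be a positive integer. If $N_{Z'}(4r,r)\le N$, then*
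$$N_Z(4r,2r)\le K\big[\Phi_1(r/K,N)+\Phi_2(r/K,N)\big].$$

**Proof:** Put $K_1=2+6\Lambda/(\theta\sqrt\beta)$, $r_1=r/K_1$ and $t^*=\Lambda N$.

Take any $u$ with $2r<D(u)\le4r$. Let $y,d,c,\gamma$ be computed at $u$, and put $\ell=\|d\|$. Let $X$ be the trajectory from $y$. By Lemmas 2.1 and 3.2, its speed is at most $s=2\omega(\ell)/\theta$.

Run $Z'$ from $u$ for $N$ steps. The final point lies within $r$ of $S$, and the elapsed time $t_N$ is at most $t^*$. Since $D(X(t))$ is nonincreasing, Lemma 3.3 gives
$$D(X(t))\le r+\ell+s\Lambda\sqrt{N/\beta}\qquad\forall\,t\ge t^*. \tag{8}$$
We draw two conclusions from (8).

First, using $\ell\le\omega(\ell)$,
$$2r<D(u)\le\ell+st^*+D(X(t^*))\le r+K_1N\omega(\ell).$$
Thus $\omega(\ell)\ge r_1/N$. Lemmas 3.1 and 3.2 now show that the step of $Z$ at $u$ satisfies
$$\lambda\ge\frac{\beta\theta}{4}\,\frac{\ell}{\omega(\ell)}\ge\frac{\beta\theta N}{4\Phi_1(r_1,N)}. \tag{9}$$

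Second, suppose that
$$\ell\le\psi(r_1/\sqrt N), \tag{10}$$
and run $Z$ from $u$. If $n$ is the first index with $t_n\ge t^*$, then $t_n\le2t^*$. By Lemma 3.3 and (8),
$$D(Z^nu)\le r+2\ell+3s\Lambda\sqrt{N/\beta}\le r+K_1\sqrt N\,\omega(\ell)\le2r. \tag{11}$$

Now consider an orbit of $Z$ that starts within $4r$ of $S$. By (7), at most $16K_1^2\Phi_2(r_1,N)/\beta$ of its points violate (10). Restart the clock at the first point that satisfies (10). As long as $D>2r$, each step advances the clock by at least the right side of (9). After at most $\lceil4\Lambda\Phi_1(r_1,N)/(\beta\theta)\rceil$ further steps, either $D\le2r$ or the clock has reached $t^*$. In the latter case $D\le2r$ by (11).

Since $\Phi_k\ge1$ and $\Phi_k$ is nonincreasing in $r$, the theorem follows with a sufficiently large $K\ge K_1$. ■

We say that $Z$ *converges linearly* if $\sup_{0<r\le1/4}N_Z(4r,r)<\infty$. This implies $N_Z(1,\varepsilon)=O(\log(1/\varepsilon))$.

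**Corollary 3.1:** *Assume (C1) and (C2), let $L\ge1$, and let $Z,Z'$ be any two methods.*

(a) *If $\omega(t)=Lt$, then $N_Z(4r,2r)\le2KL^2N_{Z'}(4r,r)$ for all $r>0$. Consequently, $Z$ converges linearly if and only if $Z'$ does. For each $a>0$, $N_Z(1,\varepsilon)=O(\varepsilon^{-a})$ if and only if $N_{Z'}(1,\varepsilon)=O(\varepsilon^{-a})$.*

(b) *If $\omega(t)=L(t+t^\nu)$ with $0<\nu<1$, and $Z'$ converges linearly, then $N_Z(1,\varepsilon)=O(\varepsilon^{-2(1-\nu)/\nu})$.*

**Proof:** In (a) we have $\Phi_k=L^kN$, and the case $N_{Z'}(4r,r)=0$ is trivial. In (b), $\Phi_k(r,N)$ has order $N^{1/\nu}r^{-k(1-\nu)/\nu}$ for $r\le1$. Apply Theorem 3.1 together with
$$N_Z(4r,r)\le N_Z(4r,2r)+N_Z(2r,r),\qquad N_Z(1,\varepsilon)\le\sum_{i\ge0,\ 2^{-i}>\varepsilon}N_Z(2^{-i},2^{-i-1}).\qquad ■$$

Part (a) can be read as a lower bound. On no monotone Lipschitz problem can a change of correction, or of the step length within (2), improve the polynomial order of $N_Z(1,\varepsilon)$.

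### 3.3. Sharpness of the comparison

All our examples are mixed complementarity problems of one form. Let $m\in\{1,2\}$, and write the points of $\mathcal H=\mathbb R^l\times\mathbb R^m$ as $(v,\xi)$. Put $\mathbf 1=(1,\dots,1)\in\mathbb R^m$ and
$$C=\mathbb R^l\times\mathbb R^m_+,\qquad M(v,\xi)=\big(G(v-v^*),\ b\mathbf 1+h(\xi)\big). \tag{12}$$
We require the following.

- The matrix $G$ is monotone and invertible, and $\delta\|G\|\le\phi$.
- The map $h:\mathbb R^m\to\mathbb R^m$ is monotone, $h(0)=0$ and $\|h\|\le1$. It need not be continuous.
- The number $b$ satisfies $b\ge1+8R/(\beta\theta)$, where $R\ge1$ is given.

Then $M$ is monotone. The entries of $b\mathbf 1+h(\xi)$ are positive, so $S=\{(v^*,0)\}$.

**Lemma 3.4:** *In problem (12), let $u=(v,\xi)\notin S$ with $\|\xi\|\le R$, and put $g=G(v-v^*)$. Step 1 selects the largest $\gamma\in\Gamma$ with*
$$\gamma^2\big(\gamma^2\|Gg\|^2+\|h(\xi)\|^2\big)\le\phi^2\big(\gamma^2\|g\|^2+\|\xi\|^2\big). \tag{13}$$
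*Moreover,*
$$y=(v-\gamma g,0),\qquad d=(\gamma g,\xi),\qquad c=\big(\gamma(I-\gamma G)g,\ \xi-\gamma h(\xi)\big).$$
*The new point is $z=(v-\lambda(I-\gamma G)g,\ \xi^+)$, where*
$$\xi^+=\begin{cases}\xi-\rho(\xi-\gamma h(\xi))&\text{for type 1},\\ \Pi(\xi-\lambda b\mathbf 1)&\text{for type 2},\\ 0&\text{for type 3}.\end{cases}$$
*Here $\Pi$ is the orthogonal projection of $\mathbb R^m$ onto the orthogonal complement of the nonzero vector $\bar w=\xi-\gamma(b\mathbf 1+h(\xi))$. In particular, $\xi^+=0$ for every method of type $j>m$.*

**Proof:** Inequality (13) holds when $\gamma\le\min\{\delta,\phi\|\xi\|\}$. If $\xi=0$, it holds for $\gamma=\delta$. So its largest solution $\hat\gamma\in\Gamma$ exists, and $\hat\gamma\ge\theta\|\xi\|/R$.

For $\gamma\ge\hat\gamma$ we have $\gamma(b-1)\ge8\|\xi\|/\beta$, so all entries of $\xi-\gamma(b\mathbf 1+h(\xi))$ are negative. For these $\gamma$ the trial point is $(v-\gamma g,0)$, and (1) is exactly (13). Hence Step 1 selects $\hat\gamma$. The formulas for $y,d,c$ and for type 1 follow.

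Since $\rho\ge\beta/4$, all entries of $\xi-\lambda b\mathbf 1$ are negative too. This settles type 3. It also shows that $\langle\bar w,\xi-\lambda b\mathbf 1\rangle>0$. Because $T=\mathbb R^l\times\{\xi':\langle\bar w,\xi'\rangle\le0\}$, the formula for type 2 follows. If $m=1$, then $\Pi=0$. ■

Thus a method of type $j>m$ lands on the face $\xi=0$ in one step. The other methods can stop just off the face, at a point where $\xi=\gamma h(\xi)$. There the line search returns the same small $\gamma$ again and again.

To make this precise, let $0<\tau\le\phi/(2\delta)$ and
$$q_1=\sqrt{\frac{1-\phi^2}{\phi^2-\delta^2\tau^2}},\qquad q_2=\frac{\sqrt{1-\zeta^2\phi^2}}{\phi}.$$
For small $\tau$ we have $q_1<q_2$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle. Put $e=1$ if $m=1$, and $e=(1,-1)/\sqrt2$ if $m=2$.

**Lemma 3.5:** *In (12), let $l=2$, $v^*=0$ and $0<L\le\tau$. Take $G=LI$ if $k=1$, and $G=LJ$ if $k=2$. Suppose that $\gamma_*\in\Gamma$, $a>0$, $\|\xi\|\le R$ and*
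$$\xi=\gamma_*ae,\qquad h(\xi)=ae,\qquad q_1a<L\|v\|<q_2a .$$
*Then every method of type $j\le m$ maps $(v,\xi)$ to a point $(v^+,\xi)$ with*
$$\Big(1-\frac{2(\gamma_*L)^k}{1-\phi}\Big)\|v\|\le\|v^+\|\le\|v\|.$$

**Proof:** Here $\|g\|=L\|v\|$ and $\|Gg\|=L\|g\|$, so (13) reads
$$a^2\Big(1-\frac{\phi^2\gamma_*^2}{\gamma^2}\Big)\le(\phi^2-\gamma^2L^2)\|g\|^2 .$$
This holds for $\gamma=\gamma_*$ because $\|g\|>q_1a$. It fails for all $\gamma\ge\gamma_*/\zeta$ because $\|g\|<q_2a$. Hence $\gamma=\gamma_*$ and $\xi=\gamma h(\xi)$.

For type 1 we obtain $\xi^+=\xi$. If $m=2$, then $\bar w=-\gamma b\mathbf 1$ is orthogonal to $\xi$, so $\xi^+=\xi$ for type 2 as well. Now (7) gives $\|v^+\|\le\|v\|$. In both cases $k=1,2$, Lemma 3.4 gives
$$\langle v^+,v\rangle\ge\big(1-\rho(\gamma_*L)^k\big)\|v\|^2 .$$
The Cauchy–Schwarz inequality and $\rho\le2/(1-\phi)$ complete the proof. ■

**Theorem 3.2:** *There is a constant $K\ge1$ with the following property. Let $\omega$ be a modulus, $m,k\in\{1,2\}$, $N\ge1$ and $0<r_0\le1/4$. Then there is a monotone operator $M$ on $\mathbb R^{2+m}$ with modulus $K\omega$ such that (VIP) on $C=\mathbb R^2\times\mathbb R^m_+$ has a unique solution, and:*

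(a) *every method $Z$ of type $j>m$ satisfies $N_Z(4r,r)\le KN$ for all $0<r\le1/4$;*

(b) *every method $Z$ of type $j\le m$ satisfies $N_Z(4r,2r)\ge\Phi_k(r,N)/K$ for all $r\in\{r_0,r_0/2,r_0/4,\dots\}$.*

**Proof:** Fix a constant $\tau\le\min\{1,\phi/(2\delta)\}$ so small that $q_1<q_2$ and $2\tau\max\{1,\delta\}\le q_1$. Fix a constant $q\in(1,3/2]$ with $qq_1<q_2$. We use (12) with $R=1$, $v^*=0$, $L=\tau N^{-1/k}$, and $G$ as in Lemma 3.5.

First, we construct $h$. Put $r_i=2^{-i}r_0$ and $a_i=2Lr_i/q_1$, so that $a_i\le r_iN^{-1/k}$. Let $\gamma_i$ be the largest element of $\Gamma$ not exceeding $\delta\psi(a_i)/a_i$, and put $s_i=\gamma_ia_i$. The sequence $\{\gamma_i\}$ is nonincreasing, and
$$\zeta\delta\psi(a_i)<s_i\le\delta\psi(a_i),\qquad s_{i+1}\le s_i/2,\qquad s_i\le r_i. \tag{14}$$
Let $h_0$ vanish on $(-\infty,0]$, equal $a_0$ on $[s_0,\infty)$, and interpolate the points $(s_i,a_i)$ linearly in between. Set $h(\xi)=h_0(\langle\xi,e\rangle)e$. This map is monotone and $\|h\|\le1$.

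Next, we check the modulus. Put $K_0=\max\{1,1/(\zeta\delta)\}$. By (14), $a_i\le K_0\omega(s_i)$. Concavity gives $h_0\le K_0\omega$ on $[0,\infty)$. On $(s_{i+1},s_i)$ we also have
$$h_0'(t)\le2a_i/s_i\le2K_0\,\omega(t)/t .$$
Let $t\ge0$ and $\ell>0$. Using the first bound when $t\le\ell$ and the second when $t>\ell$, we get $h_0(t+\ell)-h_0(t)\le2K_0\omega(\ell)$. The case $t<0$ reduces to $t=0$. Thus $M$ has modulus $(1+2K_0)\omega$.

We now prove (a). By (7) and Lemma 3.4, an orbit that starts in the unit ball stays there and has $\xi=0$ after one step. From then on $\gamma=\delta$ and $z=u-\rho c$, unless the solution has been reached. By (3),
$$\|z\|^2\le\|u\|^2-\beta\|d\|^2-2\rho\langle c,y\rangle .$$
If $k=1$, then $\langle c,y\rangle=\delta L(1-\delta L)^2\|u\|^2\ge\delta\tau\|u\|^2/(4N)$. If $k=2$, then $\langle c,y\rangle=0$ and $\|d\|^2=\delta^2\tau^2\|u\|^2/N$. In both cases $\|z\|^2\le(1-c_0/N)\|u\|^2$ with a constant $c_0>0$. This gives (a).

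Finally, we prove (b). Let $r=r_i$, and start at $(v_0,s_ie)$ with $\|v_0\|=2qr$. This point has norm at most $4r$. Lemma 3.5 applies with $a=a_i$ and $\gamma_*=\gamma_i$ as long as $\|v\|>2r$. Each such step lowers $\|v\|$ by at most $6r(\gamma_iL)^k/(1-\phi)$. Since $D(v,\xi)\ge\|v\|$, it follows that
$$N_Z(4r,2r)\ge\frac{(q-1)(1-\phi)}{3(\gamma_iL)^k}.$$
By (14),
$$\gamma_iL=\frac{q_1s_i}{2r}\le\frac{q_1\delta}{2}\cdot\frac{\psi(rN^{-1/k})}{r},$$
and (b) follows. ■

Choosing the value of $k$ with the larger $\Phi_k$ shows that Theorem 3.1 is sharp, up to constant factors in $\omega$, in $N$ and in the bound.

**Corollary 3.2:** *Let $m\in\{1,2\}$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. There is a monotone problem in $\mathbb R^{2+m}$ with modulus $K\omega$ on which every method of type $j>m$ converges linearly, and no method of type $j\le m$ does. If $\omega(t)=t+t^\nu$ with $0<\nu<1$, then for the latter methods $N_Z(1,\varepsilon)$ has exact order $\varepsilon^{-2(1-\nu)/\nu}$ as $\varepsilon\to0$.*

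**Proof:** Apply Theorem 3.2 with $N=1$, $k=2$ and $r_0=1/4$, and note that $r/\psi(r)\to\infty$ as $r\to0$. In the Hölder case, choose $i$ with $\varepsilon\le2r_i<2\varepsilon$. Then $N_Z(1,\varepsilon)\ge N_Z(4r_i,2r_i)$ gives the lower bound. The upper bound is Corollary 3.1(b). ■

## 4. An explicit example

The gap already appears for a square root. We take the parameters of [9, Section 4], namely $\delta=\zeta=0.5$, $\phi=0.4$, and the step length (4) with $\alpha=1.5$. The counts below are proved bounds, not results of a computation.

**Example 4.1:** Let $C=\mathbb R^2\times\mathbb R_+$ and
$$M(v,\xi)=\Big(\tfrac1{10}Jv,\ 300+\min\big\{1,\sqrt{\max\{\xi,0\}}\big\}\Big).$$
This is problem (12) with $R=1$, and its solution is the origin. With $\tau=L=1/10$ we have $q_1=4/\sqrt3$ and $q_2=\sqrt6$.

From any point of the unit ball, the half-space method reaches $\xi=0$ in one step. Each later step multiplies $\|v\|^2$ by $1-0.99/401$. Hence it needs at most $2+811\ln(1/\varepsilon)$ iterations to reach accuracy $\varepsilon<1$.

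Now let $\gamma_*=2^{-i}$ with $i\ge5$, and put $\varepsilon=23.1\gamma_*$. Start the explicit method at $\xi=\gamma_*^2$ and $\|v\|=24.4\gamma_*$. Lemma 3.5 applies with $a=\gamma_*$ as long as $\|v\|>\varepsilon$. Each step lowers $\|v\|$ by at most $24.4\gamma_*^3/30$. So at least $1.5\gamma_*^{-2}\ge800\varepsilon^{-2}$ iterations are needed.

For $i=20$, where $\varepsilon\approx2.2\cdot10^{-5}$, the half-space method needs fewer than $9000$ iterations. The explicit method needs more than $10^{12}$.

**Remark 4.1:** The slow iterates lie in the interior of $C$, so the effect does not come from the values of $M$ outside $C$. The acceptance and rejection inequalities in Lemma 3.5 are strict. By continuity, nearby starting points produce the same values of $\gamma$ throughout the slow phase.

## 5. Applications to inertial Mann-type and viscosity-type algorithms

We turn to the full algorithms of [9], where we obtain a separation along a single orbit. Given $x_0$ and $x_1$, these algorithms compute
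$$u_n=x_n+\min\Big\{\sigma,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}(x_n-x_{n-1}),\qquad z_n=Zu_n,$$
with the step length (4). Here $u_n=x_n$ if $x_n=x_{n-1}$. They then use one of the updates
$$x_{n+1}=(1-\mu_n-\eta_n)u_n+\eta_nz_n, \tag{U1}$$
$$x_{n+1}=\mu_nf(u_n)+(1-\mu_n)z_n, \tag{U2}$$
$$x_{n+1}=\mu_nf(z_n)+(1-\mu_n)z_n. \tag{U3}$$
Type 2 gives Algorithms 3.1–3.3 of [9], and type 1 gives Algorithms 3.4–3.6 of [9]. We take $\beta$ as in Remark 3.1 and assume the following.

(C3) We have $\sigma>0$, $\mu_n\in(0,1)$, $\mu_n\to0$, $\sum_n\mu_n=\infty$, $0<\epsilon_n=o(\mu_n)$, $\inf_n\eta_n>0$ and $\eta_n<1-\mu_n$. Moreover, $f(x)=\kappa x$ with $\kappa\in[0,1)$.

This allows all the numerical parameters of [9]. The mapping $f$ has the form used in the experiments there. Under (C3), each update can be written as
$$x_{n+1}=(1-\bar\mu_n)u_n+\bar\eta_n(z_n-u_n), \tag{15}$$
where $(1-\kappa)\mu_n\le\bar\mu_n\le\mu_n$, $\bar\eta_n\le1-\bar\mu_n$ and $\inf_n\bar\eta_n>0$.

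We must prevent the inertial step from landing exactly on the face $\xi=0$. The following lemma makes this possible.

**Lemma 5.1:** *Let $x'\in\mathbb R^{1+m}$ and $\sigma,\epsilon>0$. Define*
$$E(x)=x+\min\{\sigma,\epsilon/\|x-x'\|\}(x-x'),\qquad E(x')=x'.$$
*Let $\pi$ be a coordinate function. Let $O$ be a line parallel to the corresponding axis, or a circle in a plane parallel to that axis. Then, for each $B\in\mathbb R$, only finitely many $x\in O$ satisfy $\pi(E(x))=B$.*

**Proof:** After a translation we may assume that $x'=0$. Then $E(x)-x$ is the projection of $\sigma x$ onto the ball of radius $\epsilon$, which is a monotone function of $x$. So $\pi\circ E$ is strictly increasing along lines parallel to the axis. This settles the case of a line.

Let $O$ be a circle. Then $\pi$ takes each value at most twice on $O$. Solutions with $\sigma\|x\|\le\epsilon$ have $\pi(x)=B/(1+\sigma)$. If $B=0$, all solutions have $\pi(x)=0$. It remains to consider $B\ne0$ and solutions with $\sigma\|x\|>\epsilon$. These satisfy
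$$(B-\pi(x))^2\|x\|^2=\epsilon^2\pi(x)^2 .$$
On $O$, the function $\pi(x)$ is a trigonometric polynomial of degree one, and $\|x\|^2$ is a nonzero trigonometric polynomial. If there were infinitely many solutions, the equation would hold on all of $O$. Comparing degrees shows that $\|x\|^2$ would be a positive constant. The equation would then be a polynomial identity in $\pi(x)$, and its constant term would force $B=0$. ■

**Theorem 5.1:** *Assume (C3), and let $m\in\{1,2\}$ and $C=\mathbb R\times\mathbb R^m_+$. Fix one of the updates (U1)–(U3), a starting point $x_0=x_1$ in the interior of $C$, and a positive sequence $r_n\to0$. Then there is a convex function on $\mathbb R^{1+m}$ with uniformly continuous gradient $M$ such that (VIP) has a unique solution $x^*$, and:*

(a) *the algorithm of type $m$ with the chosen update satisfies $\|x_n-x^*\|>r_n$ for infinitely many $n$;*

(b) *the algorithm of type $m+1$ with update (U3), with the same parameters and starting point, satisfies*
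$$\|x_{n+1}-x^*\|\le\sqrt{1-\beta\phi^2}\,\|x_n-x^*\|+\epsilon_n+\mu_n\qquad\forall\,n\ge3 .$$
*In particular, its error is $O(1/n)$ when $\mu_n=1/(n+1)$.*

**Proof:** We use (12) with $l=1$, $G=\phi/\delta$ and $v^*=1$, so that $x^*=(1,0)$. Write $\xi(x)=(\xi^1(x),\dots,\xi^m(x))$ for the last $m$ coordinates of $x$. Put
$$R_0=\max\Big\{\|x_1-x^*\|,\ 1+\sup_n\frac{\epsilon_n}{(1-\kappa)\mu_n}\Big\},\qquad R=R_0+\sup_n\epsilon_n,$$
and choose $b$ for this $R$. If $\|x_n-x^*\|\le R_0$, then $\|u_n-x^*\|\le R$, so Step 1 terminates by Lemma 3.4. By (7) and (15),
$$\|x_{n+1}-x^*\|\le(1-\bar\mu_n)(\|x_n-x^*\|+\epsilon_n)+\bar\mu_n\le R_0 .$$
Thus $\|\xi(u_n)\|\le R$ at every step of both algorithms, for every $h$ allowed in (12).

*Proof of (b).* This part holds for every such $h$. By Lemma 3.4 and (U3), $\xi(x_n)=0$ for $n\ge2$. Hence $\xi(u_n)=0$ for $n\ge3$. For these $n$ we have $\gamma_n=\delta$ and $\|d_n\|=\phi\|u_n-x^*\|$. Now (b) follows from (7) and (U3).

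*Proof of (a).* We build $h$ along the orbit, in the manner of a resisting oracle [20]. For $0<a\le1/4$, let $\mathcal F(a)$ be the set of strictly increasing functions $\mathbb R\to(-1/2,1/2)$ that vanish at $0$, are continuous elsewhere, and have one-sided limits $\pm a$ at $0$. We take $h(\xi)=(h_i(\xi^i))_{i\le m}$ with $h_i\in\mathcal F(a)$.

By Lemma 3.4, the points $x_1,u_1,\dots,x_n,u_n$ depend on $h_i$ only through its values at $\xi^i(u_1),\dots,\xi^i(u_{n-1})$. Call $n$ *fresh* if, for each $i$, the numbers $\xi^i(u_1),\dots,\xi^i(u_n)$ are nonzero and distinct. The index $1$ is fresh.

**Claim 1.** *Let $n$ be fresh. Each $h_i$ can be changed within $\mathcal F(a)$, by less than $2^{-n}$ in the uniform norm and without changing its values at $\xi^i(u_1),\dots,\xi^i(u_{n-1})$, so that $n+1$ is fresh.*

Write $\xi=\xi(u_n)$. Choose a short interval around $\xi^i$ that contains neither $0$ nor an earlier point, and on which $h_i$ varies by less than $2^{-n}$. On this interval, replace $h_i$ by an increasing broken line with the same end values and one vertex above $\xi^i$. In this way $\vartheta=h(\xi)$ can be made any point of an open box.

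By (13), $\gamma$ is a nonincreasing function of $\|\vartheta\|$. It takes finitely many values, because $\gamma\ge\theta\|\xi\|/R>0$. So $\gamma$ is constant on a nonempty open subset $U$ of the box. On $U$, the vector $d$ and the first coordinate of $c$ are also constant.

Let $m=1$. As $\vartheta$ varies in $U$, the vector $c$ moves on a line parallel to the $\xi$-axis. We have
$$z_n=u_n-\alpha(1-\phi)\|d\|^2\frac{c}{\|c\|^2},$$
and $c\mapsto c/\|c\|^2$ is an inversion. So $z_n$ takes infinitely many values on a circle, or on a line parallel to the $\xi$-axis.

Let $m=2$. Move $\vartheta$ in $U$ along an arc of a circle centred at $\xi/\gamma$. Then $\|c\|$, $\lambda$ and the first coordinate of $z_n$ stay fixed. The vector $\bar w$ moves along a circular arc, so it spans infinitely many different lines. Hence $\xi(z_n)=\Pi(\xi-\lambda b\mathbf 1)$ takes infinitely many values on the circle whose diameter joins $0$ to the nonzero point $\xi-\lambda b\mathbf 1$.

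In both cases, (15) shows that $x_{n+1}$ takes infinitely many values on a set $O$ to which Lemma 5.1 applies, for each coordinate $\xi^i$. Apply that lemma with $x'=x_n$ and $\epsilon=\epsilon_{n+1}$. Only finitely many of these values make some $\xi^i(u_{n+1})$ equal to $0$ or to an earlier value. This proves Claim 1.

**Claim 2.** *Start at a fresh index and apply Claim 1 repeatedly, with $a$ fixed. Then some later index $n$ satisfies $\|x_n-x^*\|>r_n$.*

Otherwise we obtain an infinite sequence with $x_n\to x^*$. Then $u_n\to x^*$, so $g_n\to0$ in the notation of Lemma 3.4. Put $\xi_n=\xi(u_n)$. Freshness gives $\|h(\xi_n)\|\ge a$, and (13) yields
$$\gamma_n^2(a^2-\phi^2g_n^2)\le\phi^2\|\xi_n\|^2 .$$
Thus $\gamma_n|g_n|=o(\|\xi_n\|)$ and $\|d_n\|=(1+o(1))\|\xi_n\|$.

Since $\xi(y_n)=0$, (5) gives $\|\xi(z_n)\|\le\sqrt{1-\beta}\,\|d_n\|$. By (15) and $\inf_n\bar\eta_n>0$, there is $q<1$ such that
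$$\|\xi_{n+1}\|\le q\|\xi_n\|+\epsilon_{n+1}\qquad\text{for all large } n .$$
Also $\|z_n-u_n\|\le2\|d_n\|$ by (5). Summing, we obtain
$$\sum_{i\le n}\big(\|u_i-x_i\|+\|z_i-u_i\|\big)=O\Big(1+\sum_{i\le n}\epsilon_i\Big)=o\Big(\sum_{i\le n}\mu_i\Big).$$
On the other hand,
$$x_{n+1}-x_n=(u_n-x_n)+\bar\eta_n(z_n-u_n)-\bar\mu_nu_n,$$
and the first coordinate of $u_n$ tends to $1$. Summing this identity shows that the first coordinate of $x_n$ tends to $-\infty$. This contradiction proves Claim 2.

We now complete the construction. Begin with $a=1/4$ and any $h_i\in\mathcal F(a)$, and proceed until Claim 2 supplies an index $n$. Choose $s>0$ so small that $|h_i|\le2a$ on $[-s,s]$ and this interval contains none of the numbers $\xi^i(u_1),\dots,\xi^i(u_n)$. Redefine $h_i$ to be affine on $[-s,0)$ and on $(0,s]$, with the same values at $\pm s$ and with limits $\pm a/2$ at $0$. The new function lies in $\mathcal F(a/2)$ and differs from the old one by at most $2a$. The orbit so far is unchanged. Continue with $a/2$ in place of $a$, and repeat indefinitely.

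The changes are summable in the uniform norm, so each $h_i$ converges uniformly. The limit is bounded, nondecreasing and continuous away from $0$. It is also continuous at $0$, because the jumps tend to zero. Hence it is uniformly continuous. The resulting operator (12) is uniformly continuous and is the gradient of a separable convex function.

The value $h(\xi(u_n))$ is never changed after step $n$. By Lemma 3.4, the constructed sequence is therefore the orbit for the limit operator. Each stage supplies a new index with $\|x_n-x^*\|>r_n$. This proves (a). ■

**Remark 5.1:** These operators satisfy all the assumptions of [9], so the slow sequences do converge. With $m=1$ and update (U3), Theorem 5.1 separates Algorithms 3.3 and 3.6 of [9], which differ only in the correction. With $m=2$ and update (U3), it separates Algorithm 3.3 of [9] from the same scheme with $P_C$ in place of the half-space projection.

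## 6. Conclusions

We have determined, up to constants, how much the choice of correction can matter on a single monotone problem, for the iterations without inertia or anchoring and the worst starting point. For Lipschitz operators, omitting the second projection preserves linear convergence and every polynomial order. For every non-Lipschitz modulus, each of the two simplifications can destroy linear convergence, and Theorems 3.1 and 3.2 give the size of the loss. Under uniform continuity alone, the loss for the six algorithms of [9] with $f(x)=\kappa x$ can be arbitrarily large.

Two questions remain open. The proof of Theorem 3.1 uses monotonicity, and we do not know whether a similar comparison holds for pseudomonotone operators or with anchoring. We also do not know whether a cheaper correction can have a much smaller count $N_Z$ than a stronger one on a non-Lipschitz problem.

## References

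[1] Korpelevich GM. The extragradient method for finding saddle points and other problems. Èkonom i Mat Metody. 1976;12:747–756.

[2] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl. 2011;148:318–335.

[3] He BS. A class of projection and contraction methods for monotone variational inequalities. Appl Math Optim. 1997;35:69–76.

[4] Solodov MV, Tseng P. Modified projection-type methods for monotone variational inequalities. SIAM J Control Optim. 1996;34:1814–1830.

[5] Tseng P. A modified forward-backward splitting method for maximal monotone mappings. SIAM J Control Optim. 2000;38:431–446.

[6] Dong QL, Jiang D, Gibali A. A modified subgradient extragradient method for solving the variational inequality problem. Numer Algorithms. 2018;79:927–940.

[7] Thong DV, Gibali A. Two strong convergence subgradient extragradient methods for solving variational inequalities in Hilbert spaces. Jpn J Ind Appl Math. 2019;36:299–321.

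[8] Gibali A, Thong DV, Tuan PA. Two simple projection-type methods for solving variational inequalities. Anal Math Phys. 2019;9:2203–2225.

[9] Tan B, Li S, Cho SY. Inertial projection and contraction methods for pseudomonotone variational inequalities with non-Lipschitz operators and applications. Appl Anal. 2021. doi:10.1080/00036811.2021.1979219.

[10] Cai X, Gu G, He B. On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput Optim Appl. 2014;57:339–363.

[11] Monteiro RDC, Svaiter BF. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J Optim. 2010;20:2755–2787.

[12] Dang CD, Lan G. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput Optim Appl. 2015;60:277–310.

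[13] Zhang Y. Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. 2026. arXiv:2606.22392.

[14] Tseng P. On linear convergence of iterative methods for the variational inequality problem. J Comput Appl Math. 1995;60:237–252.

[15] Luke DR, Teboulle M, Thao NH. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. Math Program. 2020;180:1–31.

[16] Rockafellar RT. On the maximality of sums of nonlinear monotone operators. Trans Amer Math Soc. 1970;149:75–88.

[17] Brézis H. Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. Amsterdam: North-Holland; 1973.

[18] Kobayashi Y. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J Math Soc Japan. 1975;27:640–665.

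[19] Peypouquet J, Sorin S. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J Convex Anal. 2010;17:1113–1163.

[20] Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. New York: Wiley; 1983.
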